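# Understanding the Limits of Difficulty-based Sample Weighting with a Tight Round–Error Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difficulty-based weighting trains a model, measures how hard each sample is, reweights the data, and trains again. Zhou et al. proposed the generalization error of a sample as a universal difficulty measure and argued that such weighting helps even without distribution shift. Two questions remain. First, how far can the test error be reduced? Second, how many rounds of reweighting are needed? This study answers both for the max-margin linear classifier on data with margin $\gamma$. With $n\ge\mathrm{poly}(1/\gamma)$ samples per training set and $r$ rounds, the best worst-case test error is $n^{-\Theta(1+r^2\gamma^2)}$, for $r$ up to order $\gamma^{-2}$. Thus $\Theta(1/\gamma)$ rounds are necessary and sufficient to beat the $1/n$ rate of unweighted training. The optimal scheme favors hard samples but discards those that have been hard too often. By contrast, every scheme that always keeps a hardest sample remains at the $1/n$ rate for $\Omega(1/\gamma^2)$ rounds.

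## 1 Introduction

Many training procedures give hard samples more weight than easy ones. Zhou et al. [1] measure the difficulty of a sample by its expected loss over random training sets. They view weighting as a change of the training distribution and suggest alternating between updating the weights and updating the model. From their generalization bounds, they conclude that hard samples deserve large but not excessive weights, even when the training and test distributions agree. The size of the benefit is not determined.

Earlier results bearing on this question fall into four categories. Below, $n$ is the training set size and $\gamma$ is the margin.

- **Unweighted training.** The max-margin classifier has expected test error at most $1/(\gamma^2(n+1))$ [2]. Hanneke and Kontorovich [3] obtain this order with high probability.
- **Score-based pruning.** Sorscher et al. [4] predict that a good difficulty score beats power-law scaling on Gaussian data. Ayed and Hayou [5] show that thresholding a score can be inconsistent.
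- **Iterative selection.** Hard example mining terminates after finitely many rounds [6]. Adding the worst sample in each round gives a separator in $O(\gamma^{-2})$ rounds [7]. Clarkson's reweighting [8, 9] handles $n^t$ samples with subproblems of size about $n$, in a number of rounds proportional to $t$ times the dimension.
- **Round lower bounds.** Long and Servedio [10] and Karbasi and Larsen [11] show that boosting needs many rounds. Their weak learner is chosen by an adversary.

None of these results determines the best error attainable by repeatedly reweighting a max-margin learner. Separators can also be found in about $1/\gamma$ passes by momentum methods [12, 13], and in fewer by general matrix–vector algorithms [14]. Those methods manipulate the parameters directly, whereas a weighting scheme only chooses the training data.

In this study, the tradeoff between rounds and error is determined up to constants in the exponent. There are three contributions.

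- We prove lower bounds for every difficulty measure computed from the margins of trained models. Reweighting a bounded number of times with five-fold cross-validation gains only a constant factor in the worst case. The same holds for hard-first weighting with the exact generalization error.
- We show that retraining on all margin violators finds a separator in $O(1/\gamma)$ rounds, regardless of the dimension and the number of samples, and that this is tight. To our knowledge, the previous dimension-free bound was $O(1/\gamma^2)$.
- We give a scheme attaining the optimal error $n^{-\Theta(1+r^2\gamma^2)}$. It uses a cap on difficulty, and we show that always taking the hardest sample destroys the gain.

## 2 Preliminaries

### 2.1 Symbols

A sample $(x,y)$ with $\|x\|\le1$ and $y\in\{-1,1\}$ is represented by $z=yx$. The dimension is arbitrary. The margin of $z$ under a model $\theta$ is $\langle\theta,z\rangle$. A distribution $P$ or a finite set *has margin $\gamma$* if some $\theta$ with $\|\theta\|\le1/\gamma$ gives margin at least $1$ on its support. The test error and the model trained on $T$ are
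$$\hat{\mathcal L}(\theta)=P(\langle\theta,z\rangle\le0),\qquad \theta(T)=\arg\min\{\|\theta\|:\langle\theta,z\rangle\ge1\text{ for all }z\in T\}.$$
Training with the exponential or logistic loss converges in direction to $\theta(T)$, whatever fixed positive weights multiply the losses [1, Sect. 4.1]. In this limit, weights matter through the distribution from which $T$ is drawn, which is the view taken in [1, Sect. 4.2].

### 2.2 Definition of a Weighting Scheme

Let $z_1,z_2,\ldots$ be an unlimited pool of independent samples from $P$.

**Definition 1.** An *$(n,r,M)$-scheme* runs in rounds $0,1,\ldots,r$. In each round it selects between $1$ and $M$ sets of at most $n$ pool indices. A model $\theta(T)$ is trained on each set, and the margin of every pool sample under each model is reported. The selections may depend on $P$, on private randomness, and on the margins reported in earlier rounds. The output is one of the trained models.

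By rejection sampling, a scheme can draw from $wP$ for any bounded weight $w$ that is a function of earlier margins. This covers the loss, the predicted probability, the average margin, the predictive variance, and cross-validation or Monte Carlo estimates of the generalization error. Samples may be reused. Measures that read the features directly, including the factor $\|x\|$ in a gradient norm, are not covered. The restriction is modeled on the filtering boosters of [10].

### 2.3 Optimality Conditions

Let $T$ have margin $\gamma$. A feasible $\theta$ equals $\theta(T)$ exactly when $\theta=\sum_{z\in T}\alpha_z z$ for some $\alpha\ge0$ supported on samples of margin $1$. In that case $\sum_z\alpha_z=\|\theta\|^2\le\gamma^{-2}$, and for every $\theta'$,
$$\langle\theta,\theta-\theta'\rangle=\sum_{z\in T}\alpha_z\,(1-\langle\theta',z\rangle).\tag{1}$$
This standard identity is also central to [3]. If $\theta'=\theta(T')$ with $T'\subseteq T$, then $\theta$ is feasible for $T'$, so
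$$\langle\theta',\theta-\theta'\rangle\ge0,\qquad \|\theta\|^2-\|\theta'\|^2\ge\|\theta-\theta'\|^2.\tag{2}$$

## 3 Limits of a Universal Difficulty Measure

The distributions in this section have no noise and balanced classes. Moreover, all samples have the same margin under the population max-margin classifier. Knowing these three factors of [1] would therefore not help a scheme. All proofs are given in the supplementary material.

### 3.1 Estimated Difficulty

**Theorem 1.** *Let $h=4(r+1)\lceil\log_2 8M\rceil$. Suppose $h\le1/(5\gamma)$ and $M\le\gamma^2n$. There is a distribution with margin $\gamma$ on which every $(n,r,M)$-scheme has*
$$\mathbb E\,\hat{\mathcal L}\ \ge\ \frac1{336\,h^2\gamma^2n}.$$

For bounded $r$ and $M$, this matches the guarantee for unweighted training up to a constant. In general, the worst-case gain is at most a factor $O((r+1)^2\log^2 2M)$.

The example consists of chains of rare samples. Each rare sample has exactly the margin of a very common sample until all its predecessors enter the training set. At that point it is misclassified. Correcting one error thus creates the next. The chains resemble Nesterov's lower-bound function for smooth optimization [15].

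### 3.2 Exact Generalization Error

The measure of [1] is an exact expectation, which finitely many models only approximate. Let $w_0\equiv1,w_1,\ldots,w_r$ be weights with mean $1$ under $P$. Let $T_j$ consist of $n$ independent draws from $w_jP$. Following [1, Eq. (6)], put
$$\mathrm{err}_j(z)=\mathbb E\exp(-\langle\theta(T_j),z\rangle).$$
The weights are *hard-first* if $w_j(z)\le w_j(z')$ whenever $\mathrm{err}_i(z)\le\mathrm{err}_i(z')$ for all $i<j$.

**Proposition 1.** *Let $h=(r+1)(\lceil2\log_2(r+1)\rceil+10)\le1/(5\gamma)$ and $n\ge\gamma^{-2}$. There is a distribution with margin $\gamma$ on which all hard-first weights bounded below by $4/(\gamma n)$ give*
$$\mathbb E\,\hat{\mathcal L}(\theta(T_r))\ \ge\ \frac1{336\,h^2\gamma^2n}.$$

No upper bound on the weights is needed. Better estimation of the generalization error, which is proposed as future work in [1], therefore does not remove the obstruction for hard-first weighting.

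### 3.3 Many Rounds of Reweighting

The preceding results apply for up to about $1/\gamma$ rounds. The next one continues to order $1/\gamma^2$.

**Theorem 2.** *Let $r+1\le1/(84\gamma^2)$ and $p=\lceil84(r+1)^2\gamma^2\rceil$. There is a distribution with margin $\gamma$ on which every $(n,r,M)$-scheme has*
$$\mathbb E\,\hat{\mathcal L}\ \ge\ \frac{\big(4nM(r+1)\big)^{-p}}{2(r+1)}.$$

Here each link of a chain is hidden behind $p-1$ equally hard but much more frequent samples. A scheme needs $p$ rounds to pass one link.

## 4 Power of Difficulty-Based Weighting

### 4.1 Effects on the Convergence Speed

By (2), adding a misclassified sample raises $\|\theta\|^2$ by at least $1$. This gives the usual bound of $\gamma^{-2}$ rounds. Much more is true if no training sample has been hard many times.

**Theorem 3.** *Let $T_0\subseteq\cdots\subseteq T_R$ have margin $\gamma$, with $R$ even, and write $\theta_i=\theta(T_i)$. Let $\eta>0$ and $0\le\varepsilon\le\eta^2\gamma^2/4$. Put $V_i=\max_{z\in T_R}(1-\langle\theta_i,z\rangle)$. Suppose that*

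*(i) each $z\in T_R$ has $\langle\theta_i,z\rangle<1-\varepsilon$ for at most $p$ indices $i$;*

*(ii) for each $i<R$, some $z\in T_{i+1}$ has $1-\langle\theta_i,z\rangle\ge\max\{\eta,V_i/2\}$.*

*Then $R^2\le32p/(\eta\gamma^2)$.*

Clarkson's argument [8] charges each round to one support vector of the final solution. We instead charge it a share of the final dual coefficients. This share grows with the progress made in *all later rounds*, which produces the square.

**Corollary 1.** *On a finite data set with margin $\gamma$, start from any $T_0$ and repeatedly add all samples of margin below $1$. For $0<\eta\le1$, some round $i\le1+6/(\gamma\sqrt\eta)$ has normalized margin greater than $(1-\eta)\gamma$ on the whole data set. In the worst case, $\lfloor1/(5\gamma)\rfloor$ rounds are needed to separate the data.*

Ordinary hard example mining thus attains an accelerated rate without momentum.

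### 4.2 Effects on the Test Error

We now impose the budget of $n$ samples. For $r\ge2$, set
$$p=\lceil(r-1)^2\gamma^2/32\rceil-1,\qquad \varepsilon=\gamma^2/4,\qquad b=\Big\lfloor\frac n{r(p+1)}\Big\rfloor-1.$$
The difficulty of $z$ before round $j$ is
$$d_j(z)=\#\{i<j:\langle\theta_i,z\rangle<1-\varepsilon\}.$$
It is an empirical counterpart of the probability of a margin violation used in [1, Sect. 4.2]. Round $j$ of the *capped scheme* has three steps.

1. Keep all earlier samples. For each $c\in\{0,\ldots,p\}$ with $P(d_j=c)>0$, add $b$ fresh draws from $P(\,\cdot\mid d_j=c)$. Train $\theta_j$.
2. Call $z$ *eligible* if $d_{j+1}(z)\le p$. If the misclassified eligible samples have probability zero, output $\theta_j$.
3. Otherwise, let $V$ be the essential supremum of the violation $1-\langle\theta_j,z\rangle$ over eligible samples. Draw one eligible sample with violation at least $\max\{1,V/2\}$ for the next training set.

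In Step 1, every difficulty level up to $p$ receives the same total weight, and higher levels receive none. The scheme need not know $P$, because an unused infinite part of the pool determines each required quantity almost surely.

**Theorem 4.** *Let $2\le r\le\gamma^{-2}$ and $n\ge r^2$. On every distribution with margin $\gamma$, the capped scheme is an $(n,r,1)$-scheme, and*
$$\mathbb E\,\hat{\mathcal L}\ \le\ \Big(\frac{22\,r^2}{\gamma^4n}\Big)^{\lceil(r-1)^2\gamma^2/32\rceil}.$$

Let $\mathcal E$ denote the smallest expected test error that an $(n,r,M)$-scheme can guarantee on all distributions with margin $\gamma$. Theorems 2 and 4 give the main result.

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge\gamma^{-9}$, $M\le n$, and $2\le r\le1/(126\gamma^2)$,*
$$n^{-c_1(1+r^2\gamma^2)}\ \le\ \mathcal E\ \le\ n^{-c_2(1+r^2\gamma^2)}.$$

The range of $r$ is complete up to a constant, since adding one misclassified sample per round gives zero error within $\gamma^{-2}$ rounds. For small $\gamma$ and a target error $\xi\le n^{-2c_1}$, the optimal number of rounds is therefore
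$$\Theta\Big(\min\Big\{\frac1\gamma\sqrt{\frac{\log(1/\xi)}{\log n}},\ \frac1{\gamma^2}\Big\}\Big).$$

When $P$ has finite support, Step 3 may take the hardest eligible sample. Taking the hardest sample overall loses the entire gain in the exponent.

**Proposition 2.** *Let $r+1\le1/(63\gamma^2)$. Consider $(n,r,1)$-schemes in which $T_0\ne\emptyset$ and each $T_{j+1}$ contains $T_j$, a pool sample of smallest margin under $\theta(T_j)$, and any other samples. There is a distribution with margin $\gamma$ on which all such schemes have*
$$\mathbb E\,\hat{\mathcal L}\ \ge\ \frac1{96(r+1)^2n}.$$

## 5 Discussion

Sections 3 and 4 answer the two questions about the benefit of weighting.

First, the benefit is governed by the number of rounds. One model per round attains the optimal order of the exponent, and $n$ models per round do not improve that order. In the worst case, computation is better spent on further rounds than on a more accurate difficulty measure.

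Second, the advice of [1] against excessive weights has a justification on noiseless data. An extremely rare hard sample can move the classifier so that a more frequent sample becomes an error. With a cap, $O(1/\gamma)$ rounds suffice to beat the $1/n$ rate. Always keeping a hardest sample requires $\Omega(1/\gamma^2)$ rounds.

The results are dimension-free. They also hold for globally max-margin two-layer ReLU networks trained with sign-flip augmentation (Section A.7). They do not cover general deep networks, ensembles, or early stopping. The constants in the exponent remain open. So does the exact gain for $1\ll r\ll1/\gamma$, where we have not shown that the factor of about $r^2$ allowed by Theorem 1 can be attained.

## 6 Conclusion

This study quantifies what difficulty-based weighting can do for a max-margin classifier. A bounded number of rounds leaves the worst-case rate unchanged. Beyond order $1/\gamma$ rounds, the best exponent grows quadratically with the number of rounds. It is attained by favoring hard samples up to a cap.

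## Supplementary Material

### A.1 A Family of Examples

Take a rooted forest of height $h$, with roots at depth $1$ and parent map $\pi$. Let $S=\sum_v\mathrm{depth}(v)$, and fix $0\le\delta\le1/(2h)$. Using orthonormal vectors $e_0$ and $e_v$, define
$$a=\frac{e_0}{\sqrt{3S}},\qquad z_v=\begin{cases}e_v-a,&v\text{ a root},\\ e_v-e_{\pi(v)}+(1+\delta)a,&\text{otherwise.}\end{cases}$$
All norms are at most $\sqrt3$. The actual samples are these vectors divided by $\sqrt3$. This scaling does not change the margins under any trained model, so we compute with the unscaled vectors. The label is an independent fair sign $y$, and $x=yz$.

We identify $v$ with $z_v$. A node is *active* for $T$ if it and all its ancestors belong to $T$.

**Lemma A.1.** *Let $T$ be a subset of these points, and put $\kappa_v=2-\delta(\mathrm{depth}(v)-1)$.*

*(a) If $a\in T$, then $\theta(T)=\sqrt{3S}\,e_0+\sum_{v\text{ active}}\kappa_ve_v$. The margins are as follows.*

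| Point | Margin |
|---|---|
| $a$, or an active node | $1$ |
| inactive root | $-1$ |
| inactive node with an active parent | $1+\delta-\kappa_{\pi(v)}\in[-1,0)$ |
| node with an inactive parent | $1+\delta$ |

*(b) For any $T$, either $\theta(T)$ misclassifies $a$, or it misclassifies every $v\notin T$ whose proper ancestors all lie in $T$.*

*(c) The scaled points have margin $\gamma$ if $21S\le\gamma^{-2}$.*

*Proof.* (a) The margins of the displayed vector follow by substitution. Nodes in the second and third rows are not in $T$, so the vector is feasible.

For active $v$, let $\alpha_v$ be the sum of $\kappa_u$ over the active descendants $u$ of $v$, including $v$. Then $\sum_v\alpha_v\le2S$. With sums over active nodes, put
$$\alpha_a=3S+\sum_{v\text{ root}}\alpha_v-(1+\delta)\sum_{v\text{ non-root}}\alpha_v\ \ge\ 0.$$
The combination $\alpha_aa+\sum_v\alpha_vz_v$ equals the displayed vector and uses only samples of margin $1$. Section 2.3 gives optimality.

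(b) Let $\theta=\theta(T)$, with coordinates $\theta_v$, and let $\beta=\langle\theta,a\rangle$. If $\beta\ge1$, then $\theta=\theta(T\cup\{a\})$, so $\beta=1$ by (a). If $\beta\le0$, then $a$ is misclassified. We may thus assume $0<\beta\le1$.

Let $v$ be as in the statement. No point of $T$ has a positive $e_v$-coordinate, so $\theta_v\le0$. If $v$ is a root, its margin is $\theta_v-\beta<0$. Otherwise, the constraint at its root makes the root coordinate at least $1+\beta$. Each further ancestor $u$ satisfies
$$\theta_u\ge\theta_{\pi(u)}+1-(1+\delta)\beta\ge\theta_{\pi(u)}-\delta.$$
The margin of $v$ is therefore at most $(1+\delta)\beta-(1+\beta)+\delta(h-2)<0$.

(c) When $T$ contains all points, (a) gives $\|\theta(T)\|^2\le3S+4S$. Scaling multiplies this by $3$. ∎

The next lemma bounds what a scheme can find in the pool.

**Lemma A.2.** *Let $P$ have finite support, and let $\Pi_0,\ldots,\Pi_r$ be successively finer partitions of it. Suppose each cell has a representative of conditional probability at least $1-\tau$. Suppose also that, for $j<r$, every model trained on representatives of $\Pi_j$ has constant margin on each cell of $\Pi_{j+1}$. Then, with probability at least $1-\tau nM(r+1)$, all training sets of every round $j$ consist of representatives of $\Pi_j$.*

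*Proof.* Consider an idealized run in which each sample selected in round $j$ is replaced, before training, by the representative of its $\Pi_j$-cell. By induction, the indices selected in round $j$ depend only on the private randomness and the $\Pi_j$-cells of the pool samples. Given this information, each selected sample differs from its representative with probability at most $\tau$. If none differs, the real and idealized runs coincide. A union bound completes the proof. ∎

### A.2 Proof of Theorem 1

Take $\delta=0$ and $m=\lfloor1/(21h^2\gamma^2)\rfloor\ge1/(42h^2\gamma^2)$ disjoint paths with $h$ nodes each. Since $S\le mh^2$, the points have margin $\gamma$. Give each node probability $1/(4n)$, and give the rest to $a$. The total probability of the nodes is
$$\mu=\frac{mh}{4n}\le\frac1{84hM}.$$

*An idealized run.* To *reveal* a node means to identify all pool samples equal to it. Initially nothing is revealed. After the training sets of a round are selected, process each path as follows. Reveal its next nodes in order until every training set of the round misses at least one of the newly revealed nodes, or until all its nodes are revealed. In the latter case the path is *exhausted*.

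If a training set $T$ contains a sample that was unidentified at the start of the round, use the model $\theta(T\cup\{a\})$. Otherwise, use $\theta(T)$.

In both cases the model is determined by the revealed information. On each unexhausted path, its coordinates vanish from the last revealed node onward. This follows from Lemma A.1(a) in the first case and from $\theta(T)\in\operatorname{span}T$ in the second. Hence every unidentified sample has the same margin as $a$.

All selections therefore depend only on the revealed information and the private randomness. Given these, the unidentified samples are independent, with law $P$ conditioned on the unrevealed points. Each equals a specified node with probability at most $1/(2n)$, and differs from $a$ with probability at most $\mu$.

*Comparison with the real run.* The two runs agree unless the first unidentified sample of some training set differs from $a$. This has probability at most $(r+1)M\mu\le1/4$.

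*Progress along a path.* A training set contains $g$ specified unrevealed nodes with conditional probability at most $n^g(2n)^{-g}=2^{-g}$. More than $g$ nodes of a path are revealed in a round only if some training set contains its next $g$ nodes. The expected number revealed is thus at most
$$\sum_{g\ge0}\min\{1,M2^{-g}\}\le\lceil\log_28M\rceil.$$
Over all rounds, the expectation is at most $h/4$. By Markov's inequality, each path is exhausted with probability at most $1/4$.

Every training set misses a node of every unexhausted path. When the runs agree, Lemma A.1(b) shows that the output misclassifies either $a$ or one node on each unexhausted path. Since $P(a)\ge m/(4n)$,
$$\mathbb E\,\hat{\mathcal L}\ge\frac m{4n}\Big(1-\frac14-\frac14\Big)\ge\frac1{336h^2\gamma^2n}.\qquad∎$$

### A.3 Proof of Proposition 1

Write $h=(r+1)t$. Use the paths and probabilities of Section A.2, now with $\delta=1/(2h)$. Since $P(a)\ge1/2$, we have $w_j(a)\le2$. The lower bound on the weights gives $\Pr(a\notin T_j)\le e^{-2/\gamma}$.

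We claim that $w_j(v)\le w_j(a)$ for all nodes deeper than $jt$. This holds for $j=0$. Suppose it holds up to round $j$, and fix $i\le j$ and a node $v$ deeper than $(j+1)t$.

On the path of $v$, the nodes at depths $it+1,\ldots,(i+1)t$ each have probability at most $1/(2n)$ under $w_iP$. They all belong to $T_i$ with probability at most $2^{-t}$. If one is missing and $a\in T_i$, then $v$ has margin $1+\delta$. Its margin is at least $-1$ whenever $a\in T_i$, and at least $-1/\gamma$ always. Therefore
$$\mathrm{err}_i(v)\le e^{-1-\delta}+e\,2^{-t}+e^{-1/\gamma},\qquad \mathrm{err}_i(a)\ge e^{-1}-e^{-1/\gamma}.$$

The choice of $t$ gives $2^{t/2}\ge32(r+1)$ and $2^{t/2}\ge3t$, so $2^t\ge96h$. Together with $1/\gamma\ge5h$, this yields
$$e\,2^{-t}+2e^{-1/\gamma}\le\frac1{8h}=\frac\delta4\le e^{-1}-e^{-1-\delta}.$$
Thus $\mathrm{err}_i(v)\le\mathrm{err}_i(a)$ for all $i\le j$. The hard-first condition proves the claim for $j+1$.

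In round $r$, the last $t$ nodes of a path are consequently all sampled with probability at most $1/2$. Lemma A.1(b) gives an expected error of at least $m/(8n)$. ∎

### A.4 Proofs of Theorem 2 and Proposition 2

Write $R=r+1$ in this section.

*Proof of Theorem 2.* The assumption gives $p\le R$, so $s=\lceil R/p\rceil\le2R/p$. Build $s$ groups of $p$ nodes, with $\delta=0$. The first group consists of roots. Each later group consists of children of the last node of the preceding group. Then
$$21S\le21ps^2\le84R^2/p\le\gamma^{-2}.$$
Put $\rho=1/(4nMR)$. Give the $i$-th node of each group probability $\rho^i/s$. The remaining probability, at least $1-2\rho$, goes to $a$.

List the nodes group by group as $v_1,\ldots,v_{sp}$. Let $\Pi_0$ have one cell, represented by $a$. For $j\ge1$, the cells of $\Pi_j$ are:

- the singletons $v_1,\ldots,v_{j-1}$;
- $v_j$ together with the later nodes of its group, represented by $v_j$;
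- all remaining points, represented by $a$.

Each representative has conditional probability at least $1-2\rho$.

A model trained on a subset of $\{a,v_1,\ldots,v_j\}$ has zero coordinates at all later nodes. It gives equal margins to $v_{j+1}$ and the later nodes of its group, since they are all roots or share a parent. It gives the nodes of subsequent groups the margin of $a$, since their parents also have zero coordinates.

Lemma A.2 applies with $\tau=2\rho$. With probability at least $1/2$, no training set contains $v_R$. By Lemma A.1(b), the output then misclassifies $a$ or a node on the path to $v_R$. Its error is at least $\rho^p/s\ge\rho^p/R$. ∎

*Proof of Proposition 2.* Take roots $u_1,\ldots,u_R$, give each $u_i$ one child $v_i$, and set $\delta=1/4$. Then $21S=63R\le\gamma^{-2}$. Add the point $a'=(1+\delta)a$, whose constraint is redundant when $a$ is present. With $\rho=1/(24nR)$, set
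$$P(u_i)=\rho^i,\qquad P(v_i)=\rho/R,\qquad P(a)=1/2,$$
and give the rest to $a'$.

Let $\Pi_0$ consist of $\{a\}$ and its complement, the latter represented by $a'$. For $j\ge1$, let $\Pi_j$ have the cells $\{u_j,\ldots,u_R\}$ and $\{a',v_j,\ldots,v_R\}$, represented by $u_j$ and $a'$. All its other cells are singletons.

A model trained on representatives of $\Pi_j$ has zero coordinates at $u_i$ and $v_i$ for $i>j$. Hence Lemma A.2 applies with $\tau=6\rho$, and its conclusion fails with probability at most $1/4$. Also, $a\in T_0$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and we assume them.

By Lemma A.1(a), the unsampled roots have margin $-1$, while all other points have margin at least $-3/4$. Each round must therefore add a new root. By induction, the roots in $T_j$ are exactly $u_1,\ldots,u_j$, and $v_j\notin T_j$. Thus $\theta(T_0)$ misclassifies $u_1$, and $\theta(T_j)$ misclassifies $v_j$ for $j\ge1$. Every trained model has error at least $\rho/R$. ∎

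### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Assume $R=2t>0$. Put
$$\Delta_i=\|\theta_{i+1}\|^2-\|\theta_i\|^2,\qquad g_i=\|\theta_R\|^2-\|\theta_i\|^2.$$
The sample in (ii) has norm at most $1$ and margin at least $1$ under $\theta_{i+1}$. By (2),
$$\sqrt{\Delta_i}\ge\|\theta_{i+1}-\theta_i\|\ge\max\{\eta,V_i/2\}.$$
In particular, $g_i\ge(R-i)\eta^2$.

Let $\alpha$ be dual coefficients of $\theta_R$. Let $A_i$ be their sum over the samples with $\langle\theta_i,z\rangle<1-\varepsilon$. Condition (i) gives $\sum_iA_i\le p\gamma^{-2}$. For $i<R$, identity (1) yields
$$\frac{g_i}2\le\langle\theta_R,\theta_R-\theta_i\rangle\le\varepsilon\gamma^{-2}+A_iV_i\le\frac{g_i}4+2A_i\sqrt{\Delta_i}.$$
Hence $A_i\ge g_i/(8\sqrt{\Delta_i})$. Since $\Delta_i=g_i-g_{i+1}$,
$$\sum_{i<t}A_i^{-2}\le64\sum_{i<t}\frac{\Delta_i}{g_i^2}\le64\sum_{i<t}\Big(\frac1{g_{i+1}}-\frac1{g_i}\Big)\le\frac{64}{t\eta^2}.$$
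By Hölder's inequality,
$$t^3\le\Big(\sum_{i<t}A_i\Big)^2\sum_{i<t}A_i^{-2}\le\frac{64p^2}{t\eta^2\gamma^4}.$$
Thus $R^2=4t^2\le32p/(\eta\gamma^2)$. ∎

*Proof of Corollary 1.* Each sample has margin below $1$ at most once, because it is then added. Thus (i) holds with $p=1$ and $\varepsilon=0$. Let $R$ be the least even integer exceeding $\sqrt{32/\eta}/\gamma$. If every $\theta_i$ with $i<R$ had a violation of at least $\eta$, then (ii) would hold, contradicting Theorem 3. Some $\theta_i$ therefore has all margins above $1-\eta$, and $\|\theta_i\|\le1/\gamma$.

For the lower bound, take one path of $\lfloor1/(5\gamma)\rfloor$ nodes, with $\delta=0$ and $T_0=\{a\}$. By Lemma A.1(a), the only violator in each round is the next node, and it is misclassified. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

We use a form of the leave-one-out bound of Jaakkola and Haussler [16].

**Lemma A.3.** *Let $U$ be a fixed finite set and $Q$ a distribution that jointly have margin $\gamma$. For independent draws $z_1,\ldots,z_{b+1}$ from $Q$ and $\varepsilon>0$,*
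$$\Pr\big(\langle\theta(U\cup\{z_1,\ldots,z_b\}),z_{b+1}\rangle<1-\varepsilon\big)\le\frac1{\varepsilon\gamma^2(b+1)}.$$

*Proof.* Let $\theta$ be trained on $U$ and all $b+1$ draws, with coefficient $\alpha_i$ on the $i$-th draw. Let $\theta'$ be trained without that draw, and put $v=1-\langle\theta',z_i\rangle$. If $v>0$, then (2) and (1) give
$$v^2\le\|\theta-\theta'\|^2\le\langle\theta,\theta-\theta'\rangle\le\alpha_iv.$$
So $v>\varepsilon$ implies $\alpha_i>\varepsilon$. This holds for at most $1/(\varepsilon\gamma^2)$ indices, and exchangeability finishes the proof. ∎

*Proof of Theorem 4.* We first bound the number of rounds. Let $R\in\{r-1,r\}$ be even. Suppose that the scheme does not stop in rounds $0,\ldots,R-1$, and form $T_R$.

Every training sample has difficulty at most $p$ when it enters, and it has margin at least $1$ afterward. This is condition (i) of Theorem 3. Every sample in $T_R\setminus T_i$ was eligible in round $i$, because difficulties never decrease. Its violation under $\theta_i$ is almost surely at most the value $V$ of that round. Step 3 thus gives (ii) with $\eta=1$. Theorem 3 now implies $R^2\le32p\gamma^{-2}<(r-1)^2$, a contradiction.

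The scheme therefore stops by round $r-1$. Since $p+1\le r$ and $n\ge r^2$, we have $b\ge0$. The number of training samples is at most $r(p+1)(b+1)\le n$.

We next bound the error. Keep $d_j$ unchanged after the last model has been counted, and put $F_j(c)=\mathbb E\,P(d_j\ge c)$. Up to a null set, the output errs only on ineligible samples. Hence $\mathbb E\,\hat{\mathcal L}\le F_r(p+1)$.

Fix a round $j$ and a level $c\le p$. Condition on the past and on all samples of this round other than the $b$ draws at level $c$. By Lemma A.3, the expected fraction of level $c$ that moves to level $c+1$ is at most
$$q=\frac4{\gamma^4(b+1)}\le\frac{8r(p+1)}{\gamma^4n}.$$
Consequently $F_{j+1}(c+1)\le F_j(c+1)+qF_j(c)$. Since $d_0\equiv0$, induction gives $F_j(c)\le\binom jcq^c$ for $c\le p+1$. Finally,
$$F_r(p+1)\le\Big(\frac{erq}{p+1}\Big)^{p+1}\le\Big(\frac{22r^2}{\gamma^4n}\Big)^{p+1}.\qquad∎$$

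*Proof of Corollary 2.* The assumptions give $r+1\le1/(84\gamma^2)$, $2(r+1)\le n$, and $4nM(r+1)\le n^3$. Theorem 2 then gives the lower bound. They also give $22r^2\gamma^{-4}\le\gamma^{-8}\le n^{8/9}$. The exponent in Theorem 4 is at least $\max\{1,r^2\gamma^2/128\}$, which gives the upper bound. ∎

### A.7 Two-Layer Networks

The following reduction is the known linearity of max-margin networks on symmetric data; see [17]. Let $f(x)=\sum_ja_j\max\{0,\langle u_j,x\rangle\}$ have at least two units. Augment each training sample $(x,y)$ by $(-x,-y)$. The max-margin network minimizes $\frac12\sum_j(a_j^2+\|u_j\|^2)$ subject to $f(z)\ge1$ and $f(-z)\le-1$ for all $z\in T$.

Write $\theta=\theta(T)$, with $T\neq\emptyset$. Since $f(z)-f(-z)=\langle\sum_ja_ju_j,z\rangle\ge2$, the objective is at least
$$\sum_j\|a_ju_j\|\ge\Big\|\sum_ja_ju_j\Big\|\ge2\|\theta\|.$$
Two units computing $\langle\theta,x\rangle$ attain this value. Equality forces the vectors $a_ju_j$ to be nonnegative multiples of $\theta$ with sum $2\theta$. Hence
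$$f(x)=\lambda\max\{0,\langle\theta,x\rangle\}-(2-\lambda)\max\{0,-\langle\theta,x\rangle\}$$
for some $\lambda$. The two constraints at a support vector force $\lambda=1$. The network thus computes $\langle\theta(T),x\rangle$, and all the results above apply to it.
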